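# ON THE SIZE OF A FIXED SAMPLE THAT DOMINATES EVERY SEQUENTIAL ONE IN NORMAL DECISION PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Ericson [6] found the allocation of a sampling budget that minimizes the posterior variance of one linear combination of normal means. When a decision depends on $m$ combinations, in general no allocation is best for all purposes, and sequential sampling can help. This paper shows that both effects are limited by $m$ alone. Let an $m$-vector $\omega$ and finitely many observable variables be jointly normal, and let any family of samples be declared feasible. Then some union of at most $4m-1$ feasible samples is as informative about $\omega$, in Blackwell's sense, as every sequential procedure confined to feasible samples. As many as $2m-1$ may be needed. In Ericson's model, with real sample sizes and linear costs, the exact worst-case price is $m$ times the budget, and an algorithm comes arbitrarily near it. In that model one nondecreasing schedule also serves all budgets, at a factor of $1.34m$.

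## 1. INTRODUCTION AND APPLICATIONS

Let $\omega=(\omega_1,\dots,\omega_m)^t$ and $y_1,\dots,y_q$ be jointly normal, with a known covariance matrix that may be singular. A *sample* is a set $s\subseteq\{1,\dots,q\}$, and $V(s)$ is the posterior covariance matrix of $\omega$ given the $y_i$, $i\in s$. Let $\mathcal F$ be any nonempty family of samples, called *feasible*. We seek a union $\hat s$ of few feasible samples such that

$$V(\hat s)\preceq V(s)\qquad\text{for every } s\in\mathcal F. \tag{1}$$

(Vectors are columns, and $A\preceq B$ means that $B-A$ is positive semidefinite.)

The question arises from Ericson [6]. In his model the means $\mu_1,\dots,\mu_k$ have a normal prior with positive definite precision matrix $M$. An allocation $n\ge0$ costs $\sum c_in_i$, where $c_i>0$, and yields independent sample means with variances $1/n_i$. If $\omega=\Pi\mu$, where $\Pi$ has rank $m$, then

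$$V(n)=\Pi(N+M)^{-1}\Pi^t,\qquad N=\operatorname{diag}(n). \tag{2}$$

For $m=1$ he computed the minimizing allocation at every budget $C$. That allocation is best for every decision problem concerning $\omega$. For $m>1$ the matrices (2) are only partially ordered, and early observations may show which later ones are worth taking.

The main result, Theorem 1, is that (1) can always be met with at most

$$r(m)=\min\{4m-1,\ m(m+1)/2\}$$

feasible samples. The bound involves neither $q$, nor the correlations, nor the form of $\mathcal F$. The fixed sample $\hat s$ then does as well as every sequential procedure confined to feasible samples, for every loss that depends on $\omega$ and the action taken. Theorem 2 gives the exact factor $m$ in the model (2). Theorem 3 treats a budget that is not known in advance.

A choice among $m+1$ actions with payoffs linear in $\mu$, as in Raiffa and Schlaifer [12], depends on $m$ payoff differences. In the model (2), sequential sampling can therefore reduce the required budget by at most a factor $m$, however many strata there are. Theorem 1 extends this, with factor $r(m)$, to whole observations, set-up costs, correlated errors, and finite normal populations sampled without replacement. It also covers exact observations of a Gaussian field at finitely many sites.

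The closest earlier results concern observations that are linear in $\omega$ with independent errors, so that information matrices add. There the factor $m$ follows from the theorem of Kiefer and Wolfowitz [9]. If the feasible samples are single observations, (1) then asks for a volumetric spanner, and these have size $O(m)$ [7], [3]. With shared nuisance variables, two samples may be redundant, or each may be useless without the other. I know of no earlier bound for (1) in that case which depends on $m$ alone.

For Gaussian estimation of a linear quantity under a given quadratic loss, it is classical that adaptive choice of a fixed number of observations does not help [14]. For $m=1$, Liang, Mu and Syrgkanis [10] give conditions on the prior under which the optimal allocation increases with $C$, and they show that it is then optimal in sequential problems too. Theorem 3 needs no such conditions, at the price of a constant factor. Sagnol and Pronzato [13] relate the scalar problem to the Lasso, and Mussmann [11] bounds the variance ratio of one-step greedy sampling in terms of an initial leverage score.

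## 2. PRELIMINARIES

A *sequential procedure* enlarges its sample in stages, using earlier observations and independent randomization. It stops after finitely many stages and takes an action. Its *record* consists of its choices and observations. In the model (2), samples are allocations, and inclusion means $n\le n'$. In both models the rule of selection does not enter the likelihood. Thus the posterior distribution of $\omega$ is always normal with covariance $V(s)$, where $s$ is the sample taken so far.

The first lemma turns (1) into a comparison of experiments in the sense of Blackwell [4]. It applies the usual Gaussian garbling argument stage by stage.

**LEMMA 1:** Let a sequential procedure have cumulative samples $s_1\subseteq s_2\subseteq\cdots$. Let $\varphi$ be a nondecreasing measurable map from samples to samples such that $V(\varphi(s_j))\preceq V(s_j)$ always. Then a second procedure can generate an artificial record that has the same joint distribution with $\omega$ as the record of the first. To generate $j$ stages it need observe only $\varphi(s_j)$, where $s_j$ is the sample shown in the artificial record.

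PROOF: Consider first a single step. Let $(\omega,y)$ be jointly normal with $\operatorname{Cov}(\omega\mid y)=V_1$. Suppose that we observe instead a vector $u$ such that $\omega-u$ is independent of $u$ and has law $N(0,V_2)$, with $V_2\preceq V_1$.

On an auxiliary space take a copy of $y$ and independent vectors $\xi\sim N(0,V_1-V_2)$ and $\zeta\sim N(0,V_2)$. Put

$$u^*=E(\omega\mid y)+\xi,\qquad \omega^*=u^*+\zeta .$$

Then $(\omega^*,y)$ has the law of $(\omega,y)$. Dividing characteristic functions shows that $u^*$ has the law of $u$, so $(\omega^*,u^*)$ has the law of $(\omega,u)$. Also $y$ is independent of $\omega^*$ given $u^*$. Hence a draw from the law of $y$ given $u^*=u$ has the required joint distribution with $\omega$.

Now suppose that the record $H$ of $j-1$ stages, including the choice of $s_j$, has been generated correctly. The second procedure enlarges its sample to $\varphi(s_j)$ and computes the posterior mean $u$ of $\omega$. Given all that it has seen or generated, and hence given $(H,u)$, the vector $\omega-u$ has law $N(0,V(\varphi(s_j)))$. Under the first procedure, given $H$, the next observations $y$ are jointly normal with $\omega$ and leave covariance $V(s_j)$. Apply the single step conditionally on $H$. The next choice is then made by the rule of the first procedure. ∎

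The second lemma is a one-sided form of the barrier argument of Batson, Spielman and Srivastava [2].

**LEMMA 2:** Let $B=\sum b_ib_i^t$ be a finite sum with $\operatorname{tr}B<1$, and let $r$ be a positive integer. One can choose at most $r-1$ of the $b_i$ so that $r\,x^tBx\le|x|^2$ for every $x$ orthogonal to them.

PROOF: Use induction on $r$. The cases $r=1$ and $B=0$ are clear. Otherwise put $b_i'=(I-B)^{-1/2}b_i$ and $B'=\sum b_i'b_i'^t$. An eigenvalue $\lambda$ of $B$ corresponds to the eigenvalue $\lambda'=\lambda/(1-\lambda)$ of $B'$, and $\lambda'^2=\lambda\cdot\lambda'(1+\lambda')$. By the Cauchy–Schwarz inequality,

$$(\operatorname{tr}B')^2\le \operatorname{tr}B\,(\operatorname{tr}B'+\operatorname{tr}B'^2)<\operatorname{tr}B'+\operatorname{tr}B'^2 .$$

Since $\sum b_i'^tB'b_i'=\operatorname{tr}B'^2$ and $\sum|b_i'|^2=\operatorname{tr}B'$, some nonzero $b_l'$ satisfies

$$\frac{b_l'^tB'b_l'}{|b_l'|^2}\ge\frac{\operatorname{tr}B'^2}{\operatorname{tr}B'}>\operatorname{tr}B'-1 .$$

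The projections of the $b_i'$ on the hyperplane orthogonal to $b_l'$ therefore have total squared length less than one. By induction, there are at most $r-2$ further indices such that $(r-1)z^tB'z\le|z|^2$ whenever $z$ is orthogonal to $b_l'$ and to the corresponding $b_i'$. Put $z=(I-B)^{1/2}x$. Then $z^tb_i'=x^tb_i$, and the inequality becomes $(r-1)x^tBx\le|x|^2-x^tBx$. ∎

## 3. BASIC RESULTS

The proof of Theorem 1 assigns weights to possible observations by a fixed point argument, and then replaces the weighted collection by a few of its members. A similar plan, equilibrium followed by rounding, is used for committee selection in [8]. We begin with the rounding. Throughout, $P_S$ denotes orthogonal projection on the span of $S$.

**LEMMA 3:** Let $W$ be a subspace of dimension at most $m$ in a Euclidean space $\mathcal H$. Let $\mathcal A$ be a finite set of unit vectors with weights $w_a>0$, and put

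$$L=\sum_{a}w_a\,aa^t,\qquad e(\pi)=\pi^tL(I+L)^{-1}\pi . \tag{3}$$

Suppose that for each $a\in\mathcal A$ there is a $\pi\in W$ with $(a^t\pi)^2>e(\pi)$. Then some $S\subseteq\mathcal A$ with at most $4m-1$ elements satisfies

$$|P_S\pi|^2\ge e(\pi)\qquad\text{for every }\pi\in W. \tag{4}$$

PROOF: Assume that $\mathcal A$ is nonempty. Replace $\mathcal H$ by the span of $\mathcal A$, and $W$ by its projection on that span. This changes none of $a^t\pi$, $e(\pi)$ or $P_S\pi$. Now $L$ is positive definite, and $d=\dim W$ lies between $1$ and $m$. Choose a matrix $Z$ whose $d$ columns span $W$, normalized so that $e(Z\xi)=|\xi|^2$ for $\xi\in\mathbb R^d$. The hypothesis says that $|Z^ta|>1$ for every $a\in\mathcal A$.

On $\mathbb R^d\times\mathcal H$ consider the quadratic forms

$$F(\xi,x)=|x-Z\xi|^2-|\xi|^2,\qquad G(\xi,x)=x^tLx .$$

The form $F$ is nonsingular and has exactly $d$ negative eigenvalues. For $\tau>0$,

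$$\min_x\,(F+\tau G)=\xi^tZ^t\,\tau L(I+\tau L)^{-1}Z\xi-|\xi|^2 ,$$

and the minimizer is unique. This minimum is zero for $\tau=1$, and it is positive for $\tau=2$ and $\xi\ne0$. Thus $F+G$ is positive semidefinite with nullity $d$, and $F+2G$ is positive definite.

Choose coordinates in which $F+2G$ has the identity matrix. Let $b_a$ represent the linear form $\sqrt{2w_a}\,a^tx$ in these coordinates, and put $B=\sum b_ab_a^t$. Then $F$ has matrix $I-B$, and $F+G$ has matrix $I-B/2$. It follows that $d$ eigenvalues of $B$ equal $2$, and that all the others lie in $[0,1)$.

The number $b_a^t(I-B)^{-1}b_a$ depends only on $F$ and the linear form, and not on the coordinates. In the coordinates $(x-Z\xi,\ \xi)$ the matrix of $F$ is $\operatorname{diag}(I,-I)$, and $a^tx=a^t(x-Z\xi)+(Z^ta)^t\xi$. Therefore

$$b_a^t(I-B)^{-1}b_a=2w_a\,(1-|Z^ta|^2)<0 .$$

Summing over $a$ gives

$$-2d+\sum_{\lambda<1}\frac{\lambda}{1-\lambda}=\operatorname{tr}\big[B(I-B)^{-1}\big]<0 ,$$

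where $\lambda$ runs through the eigenvalues of $B$. The eigenvalues below one thus have sum less than $2d$, and so $\operatorname{tr}B<4d$.

Apply Lemma 2 to $B/(4d)$ with $r=4d$. It gives a set $S$ of at most $4d-1$ elements such that $F(\xi,x)\ge0$ whenever $x$ is orthogonal to $S$. Taking $x=(I-P_S)Z\xi$ yields $|P_SZ\xi|^2\ge|\xi|^2$, which is (4). ∎

**THEOREM 1:** For any jointly normal $\omega,y_1,\dots,y_q$ and any nonempty $\mathcal F$, some union $\hat s$ of at most $r(m)$ feasible samples satisfies (1). For every $m$ there is an example in which $2m-1$ feasible samples are required.

PROOF: Let $\mathcal H$ be the span of all the centered variables, with covariance as inner product. Let $W$ be the span of the $\omega_i$, and let $P_s$ be the projection on the span $U_s$ of the variables in $s$. The posterior variance of $\pi\in W$ is $|\pi|^2-|P_s\pi|^2$. We must therefore arrange that $|P_{\hat s}\pi|\ge|P_s\pi|$ for all $\pi\in W$ and $s\in\mathcal F$. We may assume that $W$ and some feasible $U_s$ are nonzero.

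Fix $0<\epsilon<1$. Choose a finite set $\mathcal A_0$ of unit vectors in $\bigcup_{s\in\mathcal F}U_s$ such that every unit vector of this union is within $\epsilon$ of one of them. For $w\in[0,1/\epsilon]^{\mathcal A_0}$ define $L$ and $e$ by (3). Let $E$ be the matrix of the form $e$ in an orthonormal basis of $W$, and let $\bar a$ be the coordinate vector of the projection of $a$ on $W$. Put

$$g_a(w)=\bar a^t(E+\epsilon I)^{-1}\bar a=\max_{0\ne\pi\in W}\frac{(a^t\pi)^2}{e(\pi)+\epsilon|\pi|^2}.$$

This is continuous in $w$. If $w_a=1/\epsilon$, then $(I+L)^{-1}\preceq I-aa^t/(1+\epsilon)$. In that case $e(\pi)\ge(a^t\pi)^2-\epsilon|\pi|^2$, and so $g_a(w)\le1$.

Choose numbers $\kappa_a\in(1,1+\epsilon)$ such that no symmetric matrix $X$ satisfies more than $m(m+1)/2$ of the equations $\bar a^tX\bar a=\kappa_a$. This is possible because any larger set of these equations is solvable only when $(\kappa_a)$ lies in a proper linear subspace.

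Consider the map that replaces each $w_a$ by the point of $[0,1/\epsilon]$ nearest to $w_a+g_a(w)-\kappa_a$. By Brouwer's theorem it has a fixed point $w$. No coordinate of $w$ equals $1/\epsilon$, since there $g_a<\kappa_a$. Consequently

$$g_a(w)\le\kappa_a\ \text{ for all }a,\qquad g_a(w)=\kappa_a\ \text{ if }w_a>0. \tag{5}$$

Let $\mathcal A=\{a:w_a>0\}$. By the choice of the $\kappa_a$, this set has at most $m(m+1)/2$ elements. The set $S=\mathcal A$ satisfies (4), because $L(I+L)^{-1}\preceq P_{\mathcal A}$. Since $\kappa_a>1$, the equalities in (5) also supply the hypothesis of Lemma 3. Hence (4) holds for some $S$ with at most $r(m)$ elements. For each $a\in S$ pick a feasible $s$ with $a\in U_s$, and let $\hat s$ be the union of these samples.

Let $\pi\in W$ be a unit vector and let $s\in\mathcal F$. Some $a\in\mathcal A_0$ has $|a^t\pi|\ge|P_s\pi|-\epsilon$. By (5) and (4),

$$|P_s\pi|^2-2\epsilon\le(a^t\pi)^2\le(1+\epsilon)(e(\pi)+\epsilon)\le|P_{\hat s}\pi|^2+3\epsilon .$$

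There are only finitely many possible $\hat s$, so one of them occurs for a sequence of $\epsilon$ tending to zero. That sample satisfies (1).

For the example, let $y_1,\dots,y_q$ be independent standard normal, with $q=2m-1$, and let the feasible samples be the singletons. Choose an $m$-dimensional $W\subseteq\mathbb R^q$ whose projection matrix has constant diagonal $p=m/q>1/2$. One may take the span of $\lfloor m/2\rfloor$ sine–cosine pairs of the discrete Fourier basis, together with the constant vector if $m$ is odd. For $\pi$ equal to the projection of $y_i$ on $W$, the variable $y_i$ explains variance $p^2$. All the others together explain only $p-p^2<p^2$. Thus no $y_i$ can be omitted. ∎

In particular, the best bound for $m=2$ is exactly three.

**COROLLARY:** (a) Let a sequential procedure always keep its sample inside some member of $\mathcal F$. Then a randomized rule based on $\hat s$ reproduces the joint distribution of $\omega$ and the procedure's action. It therefore has the same risk for every loss depending on these two.

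(b) Let the cost $c(s)$ be nondecreasing and subadditive, with $c(s)=0$ only for $s=\emptyset$ and $c(\emptyset)=0$. There is one increasing chain of samples with the following property. Every sequential procedure is matched, in the sense of (a), by a procedure that follows the chain, chooses only where to stop, and has at most $4r(m)$ times the expected cost.

PROOF: For (a), apply Lemma 1 with $\varphi$ constantly equal to $\hat s$. For (b), let $\hat s(C)$ be given by Theorem 1 for the family $\{s:c(s)\le C\}$. Let $\bar s(C)$ be the union of the $\hat s(2^j)$ over all integers $j$ with $2^j<2C$. It costs at most $4r(m)C$, and it contains $\hat s(2^j)$ for some $2^j\ge C$. Apply Lemma 1 with $\varphi(s)=\bar s(c(s))$. ∎

## 4. REAL SAMPLE SIZES

We return to the model (2), where the constant can be found exactly. Put $D=\operatorname{diag}(\sqrt{c_i})$. Replacing $n_i$, $M$ and $\Pi$ by $c_in_i$, $DMD$ and $\Pi D$, we may take the cost to be $|n|=\sum n_i$.

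The usual criteria do not give (1). If $\Pi=I$ and $M=\operatorname{diag}(1,K)$ with $K$ large, then minimizing the trace or the determinant of $V$ leaves the second mean unsampled until the budget reaches $K-1$.

Fix a vector $\pi$ in the range of $\Pi^t$, and write $v(n)=\pi^t(N+M)^{-1}\pi$. An inequality between matrices $V$ is equivalent to the same inequality between values of $v$ for every such $\pi$. We have

$$v(n)=\max_x\Big\{2\pi^tx-x^tMx-\sum n_ix_i^2\Big\}, \tag{6}$$

so $v$ is convex and nonincreasing. Simultaneous diagonalization of $M$ and $N$ gives $v(n/z)=\sum\gamma_j^2\,z/(z+\nu_j)$ with $\nu_j\ge0$. Hence

$$z\mapsto v(n/z)\ \text{ is concave and nondecreasing for }z>0. \tag{7}$$

For $n>0$ put $X=(N+M)^{-1}\Pi^t$, and let $\ell_i(n)$ be the $i$th diagonal element of $X(X^tNX)^{-1}X^t$. The numbers $n_i\ell_i(n)$ form the diagonal of a projection of rank $m$, so

$$\sum n_i\ell_i(n)=m,\qquad n_i\ell_i(n)\le1. \tag{8}$$

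**LEMMA 4:** Let $n^1,\dots,n^J$ be positive allocations with average $\hat n$. Suppose that $J^{-1}\sum_j\ell_i(n^j)\le1/C$ for every $i$. Then

$$V(\hat n/\theta)\preceq V\big((2-\theta)n\big)\qquad\text{whenever } |n|\le C,\ 0<\theta<2. \tag{9}$$

PROOF: Fix $j$. Put $x=(N^j+M)^{-1}\pi$ and $Q=\sum_i n_i^jx_i^2$. The derivative of $v(n^j/z)$ at $z=1$ is $Q$, so (7) gives

$$v(n^j/\theta)\le v(n^j)+(\theta-1)Q .$$

Since $x$ lies in the range of the matrix $X$ belonging to $n^j$, the Cauchy–Schwarz inequality gives $x_i^2\le\ell_i(n^j)Q$. Take any $z_j>\sum_in_i\ell_i(n^j)$. Using this same $x$ in (6),

$$v\big((2-\theta)n/z_j\big)\ge v(n^j)+Q-(2-\theta)Q\ge v(n^j/\theta).$$

Average over $j$, using convexity on one side and (7) on the other. The result is $v(\hat n/\theta)\le v((2-\theta)n/\bar z)$, where $\bar z$ is the average of the $z_j$. By hypothesis the $z_j$ can be chosen so that $\bar z$ is any number greater than one. Let $\bar z$ decrease to one. ∎

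The hypothesis can be met by multiplicative weights [1]. Averaging of leverage scores is used in the additive case in [5]. Given $\epsilon>0$, set

$$\beta=(1+\epsilon)^2mC,\qquad \eta=\epsilon^2/k,\qquad J=\big\lceil k\ln(2k)/(m\epsilon^3)\big\rceil .$$

Start with the uniform probability vector $p^1$. For $j=1,\dots,J$ put

$$n_i^j=\beta\,(p_i^j+\epsilon/k),\qquad p_i^{j+1}\propto p_i^j\,\big(1+\eta\beta\,\ell_i(n^j)\big), \tag{10}$$

with $p^{j+1}$ normalized to sum to one. Let $\hat n_\epsilon(C)$ be the average of the $n^j$. Each step requires a fixed number of matrix multiplications and inversions, and the number of steps does not depend on $M$ or $C$.

**THEOREM 2:** In the model (2), for every $C>0$:

(a) The allocation $\hat n_\epsilon(C)$ costs $(1+\epsilon)^3mC$ and satisfies (9).

(b) Some allocation $\hat n$ of cost $mC$ satisfies $V(\hat n)\preceq V(n)$ whenever $|n|\le C$. It matches, in the sense of the Corollary, every sequential procedure whose cost never exceeds $C$.

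Moreover:

(c) The factor $m$ cannot be lowered, even for the single problem of estimating the largest of $m$ independent standard normal means under squared error. For each $\rho<m$ and all large $C$, a two-stage procedure of cost at most $C$ has smaller risk than every fixed allocation of cost $\rho C$.

PROOF: (a) The cost is clear. Write $u_i^j=\beta\ell_i(n^j)$. By (8), $\sum_ip_i^ju_i^j\le m$ and $0\le\eta u_i^j\le\epsilon$. Each normalizing factor in (10) is therefore at most $1+\eta m$. Since $p_i^{J+1}\le1$,

$$\frac{\eta}{1+\epsilon}\sum_ju_i^j\le\sum_j\ln(1+\eta u_i^j)\le\ln k+J\eta m .$$

The choice of $J$ gives $J^{-1}\sum_ju_i^j\le(1+\epsilon)^2m$. This is the hypothesis of Lemma 4.

(b) Take $\theta=1$ in (9), and let $\hat n$ be a limit point of $\hat n_\epsilon(C)$ as $\epsilon\to0$. Then apply Lemma 1.

(c) Let $k=m$ and $\Pi=M=I$. Put $g=\max_i\omega_i$ and $h=\lceil C^{3/4}\rceil$. Take $h$ pilot observations on each mean, and let $i^*$ be the index of the largest pilot average. Estimate $g$ by the average of $\lfloor C\rfloor-mh$ new observations on $\omega_{i^*}$. The difference of any two means has a bounded density, and a difference $x>0$ is reversed in the pilot with probability at most $e^{-hx^2/4}$. Hence

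$$E(g-\omega_{i^*})^2=O\Big(\int_0^\infty x^2e^{-hx^2/4}\,dx\Big)=O(h^{-3/2})=o(1/C),$$

and the risk is $(1+o(1))/C$.

Now take any fixed $n$ with $|n|\le\rho C$, and add the same pilot to it. This cannot raise the Bayes risk. The means are independent a posteriori, with variances $\sigma_i^2=1/(1+n_i+h)$. Let $f_i$ be the posterior probability that $\omega_i$ is the largest. Gaussian integration by parts shows that $g$ has posterior covariance $f_i\sigma_i^2$ with $\omega_i$. By Bessel's inequality, its posterior variance is at least $\sum f_i^2\sigma_i^2$.

By Jensen's inequality, $Ef_i^2$ is at least its value for the pilot alone, and that value tends to $1/m$. Uniformly in $n$, the risk is therefore at least

$$\Big(\frac1m-o(1)\Big)\sum\sigma_i^2\ge\Big(\frac1m-o(1)\Big)\frac{m^2}{\rho C+m+mh}=\frac{m/\rho-o(1)}{C}.\qquad∎$$

The procedure in (c) uses whole observations, so growth in proportion to $m$ is unavoidable in the Corollary as well. In the original units, rounding $\hat n$ up to integers adds at most $\sum c_i$ to its cost.

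## 5. THE ALLOCATION AS A FUNCTION OF $C$

An observation cannot be returned once it has been taken. Ericson's optimal sample sizes may decrease as $C$ grows, so even for $m=1$ they cannot always be followed by a sampler who decides along the way when to stop. An average of the allocations of Section 4 can be followed, at a small extra cost.

**THEOREM 3:** In the model (2) there is a coordinatewise nondecreasing schedule $\bar n(C)$ such that, for every $C>0$,

$$|\bar n(C)|\le1.34\,mC,\qquad V(\bar n(C))\preceq V(n)\ \text{ whenever }|n|\le C. \tag{11}$$

Every sequential procedure is therefore matched by one that follows this schedule, chooses only where to stop, and has at most $1.34m$ times the expected cost. For each $m$ there are instances in which no nondecreasing schedule satisfies (11) with $1.12$ in place of $1.34$.

PROOF: Let $\alpha=4\ln3-8/3$, so that $4/\alpha^2=1.3399\ldots$. Fix $\epsilon>0$ with $4(1+\epsilon)^3/\alpha^2\le1.34$. The allocation $\hat n_\epsilon(T)$ is continuous in $T>0$. Define

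$$\bar n(C)=\frac1\alpha\int_0^{4C/\alpha}\hat n_\epsilon(T)\,\frac{dT}{T}.$$

This is nondecreasing, and it has the stated cost.

Fix $C$ and an allocation $n$ with $|n|\le C$. Put $T_0=4C/(9\alpha)$, and for $T_0<T\le9T_0$ put

$$\theta(T)=2\big(1-\sqrt{T_0/T}\big),\qquad \lambda(T)=\frac{\theta(T)}{\alpha T},\qquad z(T)=\frac{C}{(2-\theta(T))\,T}.$$

Integration over this interval gives

$$\int\lambda\,dT=1,\qquad \int z\lambda\,dT=\frac{C}{\alpha T_0}\int_1^9(u^{-3/2}-u^{-2})\,du=1 .$$

Also $\bar n(C)\ge\int(\hat n_\epsilon(T)/\theta)\,\lambda\,dT$. We apply, in turn, monotonicity and convexity of $v$, then (9) at budget $T$, and then (7):

$$v(\bar n(C))\le\int v\big(\hat n_\epsilon(T)/\theta\big)\lambda\,dT\le\int v\big(n/z(T)\big)\lambda\,dT\le v(n).$$

This proves (11). The statement about sequential procedures is Lemma 1 with $\varphi(n)=\bar n(|n|)$ and $\bar n(0)=0$.

For the lower bound, first take $m=1$ and $k=2$. With $b=(1,-3)^t$ and $K$ large, let

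$$M=Kbb^t+K^{-1}I,\qquad \Pi^t=\pi=(1,0)^t-2Kb .$$

By (6),

$$v(n)-4K=\max_x\big\{2x_1-K(x_1-3x_2+2)^2-K^{-1}(x_1^2+x_2^2)-n_1x_1^2-n_2x_2^2\big\}.$$

This is at most $1$ for $n=(1,0)$, and at most $-7/4+1/K$ for $n=(0,4)$. Let $n\le n'$ be the allocations of a schedule at $C=1$ and $C=4$. They must do at least as well as these two. Substituting $x=(3/2,\,7/6)$ for $n$, and $x=(1/10,\,7/10)$ for $n'$, gives

$$49|n|+32n_1\ge72-O(1/K),\qquad 49|n'|-48n_1'\ge195-O(1/K).$$

Add $3/2$ times the first inequality to the second. Since $n_1\le n_1'$,

$$73.5\,|n|+49\,|n'|\ge303-O(1/K).$$

For general $m$, take $m$ independent copies of this instance. The last inequality must hold in each copy. A schedule of cost at most $\rho mC$ thus has $269.5\,\rho\ge303-O(1/K)$, and so $\rho>1.12$ when $K$ is large. ∎

Two constants remain undetermined. For $m\ge3$ the best bound in Theorem 1 is located only between $2m-1$ and $r(m)$, and the best factor in Theorem 3 only between $1.12m$ and $1.34m$. The proof of Theorem 1, unlike that of Theorem 2, gives no efficient algorithm.
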